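# Constructing a Shortest Program from Traces That Omit the Start Can Take $p^{(1-o(1))p}$ Best-Chosen Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biermann and Krishnaswamy proved that their synthesizer converges to a shortest program executing all partial traces of a target. We determine the worst-case amount of data that this takes, to first order in the exponent. Fix an instruction set with three instructions besides start and halt, and let branches be $d$-way, $d\ge2$. Suppose that the examples omit the start instruction. There is a complete program with at most $p$ instruction instances for which even the best choice of examples must contain $p^{(d-1-o(1))p}$ traces. For a second such program, some example must have length $2^{p-o(p)}$. Both bounds are matched by upper bounds. They also apply, as bounds on the data needed to settle on a correct program, to every synthesizer that always converges to a program of exactly minimum size.

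## 1. INTRODUCTION

A partial trace is a record of consecutive steps of a computation which may begin anywhere in a program. The autoprogrammer of Biermann and Krishnaswamy [1] accepts such fragments and returns the shortest program that can execute them. The user does not say where a fragment belongs. The synthesizer decides this, and the debugging and override features of the system depend on its doing so.

The convergence theorem of [1], Theorem 2 in that paper, covers the partial traces of any target, including one with no start instruction. Its proof observes that only finitely many candidates are as small as the target and that a rejected candidate never returns. This allows one example for each candidate, or about $p^p$ examples for a target of size $p$ with two-way branches.

One would expect a helpful user to do far better. If the target is complete, all its paths are feasible, and the examples begin at the start instruction, then $O(p^2)$ traces of length at most $2p$ suffice [2, 3].

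We show that without the start instruction the crude count is essentially correct. There is a complete program with $p^{(1-o(1))p}$ wrong candidates, all shorter than every correct program, such that no example refutes two of them. For another program, every example that refutes a certain shorter candidate has length $2^{p-o(p)}$. No change of search order or increase in computing power avoids these costs, as long as the synthesizer keeps the guarantee of the convergence theorem.

Section 2 shows the source of the difficulty in a small example, and Section 3 gives the notation. Section 4 proves the upper bounds and a condition that every convergent synthesizer must meet. Section 5 develops a general construction, which Section 6 uses to prove the two lower bounds.

## 2. AN EXAMPLE

We write a trace as an alternating list of instructions and conditions. Suppose the user's program has an instruction $J$ which leads on condition $a$ to an instruction $I$. This $I$ repeats on $a$ and passes to $K$ on $b$. To demonstrate the loop, the user supplies the traces
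$$T_j=J\,a\,(I\,a)^j\,I\,b\,K .$$

Suppose also that other examples have already made the synthesizer build two instances of $J$. One leads to a cycle of two $I$'s and the other to a cycle of three. Condition $a$ advances around each cycle. Condition $b$ leads to $K$, except at the last position of a cycle, where it leads to halt. Figure 1 shows what happens to the new examples.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| cycle of two executes $T_j$ | yes | no | yes | no | yes | no |
| cycle of three executes $T_j$ | yes | yes | no | yes | yes | no |

FIGURE 1. Existing code absorbs the first five demonstrations of a new loop.

Until $T_5$ arrives, the synthesizer has no reason to create the loop. A fragment refutes a candidate only if it fails at every possible point of entry.

To obtain a lower bound from this effect, we will leave the existing code free in very many ways and make each choice fail on its own fragments. We must also show that no rewiring of that code removes the failures altogether.

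## 3. BASIC DEFINITIONS

Fix $d\ge2$ and a finite instruction set containing start, halt, and three other instructions $I,J,K$. Constants in $O(\cdot)$ may depend on these choices. Logarithms are to base 2.

Programs branch on the current input symbol, and every instruction other than start and halt reads a new symbol. The $d$ conditions are written $a,b_1,\dots,b_{d-1}$, with $b=b_1$. Every sequence of conditions is feasible. When $d=2$, the conditions are one atom and its negation.

We assume that all conditions are recorded in the traces. The memory snapshots of [1] then have no further bearing on which programs execute a trace, and we omit them.

An *incomplete program* $R$ is a finite set of *instances*, each carrying an instruction. An instance has at most one transition for each condition, and a halt instance has none. The *size* $h(R)$ is the number of instances.

A *complete program* $P$ has in addition exactly one start instance, entered by no transition, and all $d$ transitions at every instance other than halt. Its *body* $P^-$ is the incomplete program obtained by deleting the start instance.

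A *partial trace* of length $t\ge0$ is a sequence $i_0x_1i_1\cdots x_ti_t$ of instructions and conditions. A program *executes* it if some path, beginning at any instance, carries these instructions and conditions. Let $F(R)$ be the set of partial traces executed by $R$.

For $S\subseteq F(R)$, let $h(S)$ be the least size of an incomplete program executing every trace in $S$. A program attaining this size is a *shortest program for $S$*. The operator $Q_3$ of [1] returns one.

A finite set $S\subseteq F(R)$ is called

- *decisive* for $R$ if, whenever $S\subseteq S'\subseteq F(R)$, every shortest program for $S'$ executes all of $F(R)$;
- *adequate* for $R$ if $h(S)=h(F(R))$.

If even one shortest program for $S$ executes all of $F(R)$, then $S$ is adequate. Thus $Q_3(S)$ is wrong for every inadequate $S$, however ties are broken. We prove upper bounds for decisive sets and lower bounds for adequate sets.

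## 4. WHAT CONVERGENCE REQUIRES

We first make the counting argument of [1] explicit.

**Theorem 1.** *Every incomplete program $R$ of size at most $p$ has a decisive set of at most $p^{(d-1)p}2^{O(p)}$ traces, each of length less than $p2^p$.*

Consider the incomplete programs $H$ of size at most $p$, up to renumbering of instances. For each one that fails on some trace of $F(R)$, choose a shortest such trace. The chosen traces form a decisive set, since a shortest program for any subset of $F(R)$ has size at most $p$.

Follow a chosen trace along a path of $R$. After each prefix, record the current instance of $R$ and the set of instances at which $H$ can finish that prefix. If a record occurred twice, the steps in between could be deleted, giving a shorter trace on which $H$ fails. There are at most $p2^p$ records, which bounds the length.

To count the programs, note that the $a$-transitions form a partial function. Each component of its graph is a rooted tree or a cycle of rooted trees. Using parentheses for the trees, we can describe this graph up to renumbering by $O(p)$ symbols from a fixed alphabet. There are then $2^{O(p)}$ choices of instructions and at most $(p+1)^{(d-1)p}$ choices for the other transitions. This proves the theorem. ∎

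Adequacy is necessary for other synthesizers as well. Let a *synthesizer* be any function, computable or not, from finite sequences of partial traces to incomplete programs. Call it *convergent* if, for every incomplete program $R$ and every enumeration of $F(R)$, all but finitely many of its outputs are shortest programs for $F(R)$. Enumerations may contain repetitions. The convergence theorem of [1] implies that $Q_3$ is convergent.

A synthesizer has *settled on $R$* after a sequence from $F(R)$ if its output executes all of $F(R)$, and continues to do so whatever further traces from $F(R)$ are supplied.

**Theorem 2.** *If a convergent synthesizer has settled on $R$ after a nonempty sequence, then the set $S$ of traces in that sequence is adequate for $R$.*

Let $H$ be a shortest program for $S$. Form an incomplete program $R'$ whose instances are the pairs of instances of $R$ and $H$ that carry the same instruction. A pair has a transition on a condition when both components do and their targets again form such a pair. Then
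$$S\subseteq F(R')=F(R)\cap F(H).$$

Continue the given sequence to an enumeration of $F(R')$. By convergence, some later output has size at most $h(H)$. All the traces supplied belong to $F(R)$, so this output executes $F(R)$. Hence $h(F(R))\le h(H)=h(S)$, and the reverse inequality is immediate. ∎

This is an adaptation of the locking sequence argument of Blum and Blum [4] and Angluin [5].

## 5. BUILDING A PROGRAM FROM A FRAME

Both hard programs will be obtained from automata over larger alphabets. A *frame* has a finite state set $V$, divided into a set $A$ of *active* states and a set of *passive* states. Its alphabet $\Gamma$ contains two special letters $\rho$ and $f$.

The frame also has sets $Z\subseteq V$ and $G\subseteq\Gamma\setminus\{\rho,f\}$. The moves in $Z\times G$ are *free*. Every other pair $(v,x)$ has a *fixed* move $v\cdot x\in V$. We require the following.

**(F1)** There is an active state $\omega\notin Z$ with $\omega\cdot x=\omega$ for every $x\ne\rho$.

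**(F2)** For each letter, the fixed moves on that letter have at least two different targets.

**(F3)** The frame is of one of two kinds.

- In a *table frame*, all states are active, $Z$ and $G$ are nonempty, and there is a state $c$ such that $v\cdot\rho=c$ exactly when $v\in Z$.
- In a *line frame*, $Z=G=\emptyset$. Each passive state $v$ has the same successor $\operatorname{next}(v)$ on all letters. The map $\operatorname{next}$ is injective, and iterating it from any passive state leads to an active state. Every passive state is reachable from an active one.

A *filling* is a function $\varphi:Z\times G\to Z$ that supplies the free moves. A line frame has just the empty filling. A word $w$ over $\Gamma\setminus\{\rho,f\}$ is a *key* for $\varphi$ if, in the filled frame, $\rho wf$ takes no state to $\omega$.

**Lemma.** *Given a frame and an integer $\ell$ with $(d-1)\ell>|\Gamma|$, put*
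$$n=(\ell+1)(|A|+1)+|V\setminus A|+3 .$$
*There is a complete program $P$ of size at most $n+3\ell+1$, with every instance reachable from the start, and for each filling $\varphi$ there is an incomplete program $H_\varphi$ of size $n$, such that:*

1. *Each $T\in F(P^-)$ can be assigned a word $w(T)$, no longer than $T$, such that for every $\varphi$, the program $H_\varphi$ executes $T$ unless $w(T)$ is a key for $\varphi$.*
2. *If every filling has a key, then $h(F(P^-))>n$.*

*The construction.* Add a letter $\eta$ that permutes $A$ in a single cycle and acts as $\operatorname{next}$ on passive states. Add a state $s\notin V$ that is fixed by every letter. Number the states of $A\cup\{s\}$ by a bijection $\nu$ onto $\{1,\dots,|A|+1\}$.

The *code words* are $a^jb_i$ for $0\le j<\ell$ and $1\le i<d$. Assign to each code word a letter of $\Gamma\cup\{\eta\}$, so that every letter is used and $a^{\ell-1}b$ is assigned $\rho$. Choose one *standard* code word for each letter, taking $a^{\ell-1}b$ for $\rho$.

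The program $H_\varphi$ has the following $n$ instances.

- Each $v\in A\cup\{s\}$ has a *row* $(v,0),\dots,(v,\ell-1)$ of instances of $I$. We also write $v$ for $(v,0)$. Condition $a$ advances along the row and leads from its last instance to $K_{\nu(v)}$. Condition $b_i$ leads from $(v,j)$ to $v\cdot x$, where $x$ is the letter coded by $a^jb_i$. Free moves are supplied by $\varphi$.
- Each passive state $v$ is a single instance of $I$. It loops on $a$ and goes to $\operatorname{next}(v)$ on every $b_i$.
- There are instances $K_1,\dots,K_{|A|+1}$ of $K$ and a halt instance $K_0$. For $j\ge1$, every condition leads from $K_j$ to $K_{j-1}$.
- There are two instances $J_1,J_2$ of $J$, interchanged by $a$. Every $b_i$ leads from $J_1$ to $\omega$ and from $J_2$ to $s$.

Call these the *common* instances. The program $P$ contains them with the same transitions, except that every free move leads to a new state $\tau$. It also has *extra* rows for new states $u_0$ and $u$ and, in a table frame, for $\tau$. These rows are built in the same way as the others, with $\nu(u_0)=\nu(u)=\nu(\tau)=\nu(s)$. Their moves are
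$$u_0\cdot\rho=u,\qquad u\cdot x=u\ \ (x\in\Gamma\setminus\{\rho,f\}),\qquad u\cdot f=\omega,\qquad \tau\cdot\rho=c .$$
All their other moves lead to $s$. Finally, the start instance goes to $u_0$ on $a$ and to $J_1$ on every $b_i$.

The program $P$ is complete and satisfies the size bound. Every state of $V$ is reachable from $\omega$ by $\eta$ and fixed moves, and it follows that every instance is reachable from the start.

*Proof of (1).* Fix a path of $P^-$ that executes $T$. We take $w(T)$ to be empty except in the last situation considered below. If the path meets no extra row, it is already a path of every $H_\varphi$. Otherwise there are two cases.

Suppose first that no instance belonging to a state of $V$ follows the last extra instance. The path then has no passive instance. Indeed, a table frame has none, and in a line frame the extra rows cannot be reached from $V$.

Replace every $(v,j)$ on the path by $(s,j)$. If the path begins with instances of $J$, it leaves them from $J_1$, and we also interchange $J_1$ and $J_2$. If the original path enters the $K$'s, it does so at $K_{\nu(s)}$. The result is therefore a path of every $H_\varphi$, and it executes $T$.

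Suppose instead that the path reaches $V$ after its last extra instance. Neither row $s$ nor the $K$'s lead back to $V$. So every visit to an extra row ends with one of the moves $u_0\cdot\rho=u$, $u\cdot f=\omega$, or $\tau\cdot\rho=c$.

Replace each visit to row $\tau$ by the same steps in row $\varphi(v,g)$, where $(v,g)$ is the free move that began the visit. If the path begins in row $\tau$, use the row of any state of $Z$ for that visit. By (F3), each replacement still leads to $c$.

Rows $u_0$ and $u$ can occur only at the beginning of the path. If the path begins in row $u$, replace that row by row $\omega$. This gives a valid path by (F1).

If the path begins at $(u_0,j)$, then its moves up to the first arrival at $\omega$ spell $\rho wf$, with $w$ over $\Gamma\setminus\{\rho,f\}$. Set $w(T)=w$. When $w$ is not a key for $\varphi$, some $v\in V$ is taken to $\omega$ by $\rho wf$. Replace this initial portion by the path of $H_\varphi$ on the same conditions from $(v,j)$, or from $v$ if $v$ is passive. That path also consists of $I$'s and ends at $\omega$. This proves (1).

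*Proof of (2).* Suppose that a program $C$ of size at most $n$ executes $F(P^-)$. We show that $C$ implements some filling, and then use a key for that filling.

Define the *signature* of a common instance to be the trace obtained by running $P$ from it until halt. The conditions used are $(a^\ell b)(a^\ell b)\cdots$, preceded by one $b$ if the instance carries $J$.

The signature of $(v,j)$ has $\ell-j$ occurrences of $I$, followed by $\nu(v)$ occurrences of $K$. If a passive state first reaches an active state $v$ after $e\ge1$ applications of $\operatorname{next}$, its signature has $e(\ell+1)+\ell$ occurrences of $I$, followed by $\nu(v)$ of $K$. Since $\operatorname{next}$ is injective, all these signatures differ. So do those of $J_1,J_2$ and of the $K_j$.

Signatures with the same first instruction follow the same sequence of conditions and end in halt. Hence no two different signatures can be executed from one instance of $C$. It follows that $C$ has exactly $n$ instances, and that each signature is executed from exactly one of them. Give each instance of $C$ the name of the common instance whose signature it executes. Two facts follow.

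**(A)** If a path of $P^-$ executes $T$ and ends at a common instance $q$, then some path of $C$ executes $T$ and ends at $q$. To see this, continue $T$ by the signature of $q$.

**(B)** If $C$ can read $a^{\ell-1}b$ from an instance $y$ while visiting only $I$'s, then $y\in V\cup\{s\}$. Indeed, an instance $(v,j)$ with $j>0$ meets $K$ within $\ell-1$ steps on $a$, by its signature.

Write $y\circ x$ for the instance that $C$ reaches from $y$ on the standard code word of $x$, provided the path exists and visits only $I$'s.

For each $v\in V$, choose a word that takes $\omega$ to $v$ by $\eta$ and fixed moves. Let $T_v$ be the trace of $P$ from $J_1$ on $b$ followed by the standard code of this word. The same trace is executed from $J_2$, ending at $s$. The program $C$ has only two instances of $J$. By (A), it therefore has exactly two paths for $T_v$, one ending at $v$ and the other at $s$.

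Let $x\in\Gamma$ and suppose that $v\cdot x$ is fixed. Extend $T_v$ by the standard code word of $x$ and apply (A) to both paths of $P$. This gives
$$\{v\circ x,\ s\circ x\}=\{v\cdot x,\ s\}.$$
By (F2), there are two choices of $v$ with different values of $v\cdot x$. Thus $s\circ x=s$, and consequently $v\circ x=v\cdot x$ for every fixed move.

Now let $(v,g)$ be free. Extend $T_v$ by the standard code of $g\rho$. The path of $P$ from $J_1$ passes through $\tau$ and ends at $c$. The path of $C$ through $s$ stays at $s$, so (A) gives $(v\circ g)\circ\rho=c$. By (B), $v\circ g\in V\cup\{s\}$, and then (F3) gives $v\circ g\in Z$. Hence $\varphi(v,g)=v\circ g$ is a filling, and on $V$ the operation $\circ$ agrees with the filled frame.

Let $w$ be a key for $\varphi$. From $u_0$, the standard code of $\rho wf$ takes $P$ to $\omega$ through $I$'s. By (A) and (B), the same code takes some $y\in V\cup\{s\}$ to $\omega$ in $C$. But $s$ stays at $s$, and no state of $V$ is taken to $\omega$, because $w$ is a key. This contradiction proves (2). ∎

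Recognizing states by a distinguishing sequence goes back to Hennie [6]. Coding letters by rows is a standard way to reduce an alphabet; see [7]. The added feature here is that the traces force every move except the free ones, and force each free move to stay in $Z$.

## 6. TWO HARD PROGRAMS

In the first frame, a key must recite the whole filling.

**Theorem 3.** *For each fixed $d\ge2$ and all sufficiently large $p$, there is a complete program $P$ of size at most $p$, with every instance reachable from the start, such that every adequate set for $P^-$ has at least*
$$2^{(d-1)p\log p-O(p\log\log p)}$$
*traces.*

Let $\ell=\lceil\log p\rceil$ and $\gamma=(d-1)\ell-5$. For an integer $k$ to be chosen, put $B=k(k+1)(2k+1)$. The three factors are pairwise coprime. Take
$$G=\{g_0,\dots,g_{\gamma-1}\},\qquad \Gamma=G\cup\{\rho,f,r,t\}.$$
All states are active, and every fixed move not listed below leads to $\omega$.

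The *table* is $Z=\mathbb Z_B$. Its moves on $G$ are free, and
$$z\cdot r=z+1,\qquad z\cdot\rho=0,\qquad 0\cdot t=0,\qquad 0\cdot f=o .$$
Here $o$ is a further state, fixed by every letter of $\Gamma$. We also set $\omega\cdot\rho=o$.

For each $\mu\in\{k,k+1,2k+1\}$ there is a separate *checker*. Its states are $\langle i,x\rangle$ with $0\le i<\gamma\mu$ and $x\in\mathbb Z_\mu\cup\{*\}$. The letter $\rho$ takes all of them to $\langle0,0\rangle$. With the convention $*+1=*$, the other moves are
$$
\begin{aligned}
\langle i,x\rangle\cdot r&=\langle i,x+1\rangle, &
\langle i,\lfloor i/\gamma\rfloor\rangle\cdot g_{i\bmod\gamma}&=\langle i,*\rangle,\\
\langle i,*\rangle\cdot t&=\langle (i+1)\bmod\gamma\mu,\ 0\rangle, &
\langle\gamma\mu-1,*\rangle\cdot f&=o .
\end{aligned}
$$

This is a table frame with $c=0$. Condition (F2) holds because $\rho$ has the targets $0$ and $o$, and every other letter has the targets $\omega$ and $o$.

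The image of $\rho$ consists of $0$, the three states $\langle0,0\rangle$, and $o$. For $w$ over $\Gamma\setminus\{\rho,f\}$, the checker for $\mu$ avoids $\omega$ on $wf$ exactly when
$$wf=(r^{x_0}g_0r^{y_0}t)\,(r^{x_1}g_1r^{y_1}t)\cdots(r^{x_{m-1}}g_{m-1}r^{y_{m-1}}f),$$
where the subscripts of $g$ are taken modulo $\gamma$, the number $m$ is a positive multiple of $\gamma\mu$, and $x_i\equiv\lfloor i/\gamma\rfloor\pmod\mu$ for all $i$.

By the Chinese remainder theorem, the three checkers together require exactly this form, with $\gamma B\mid m$ and $x_i\equiv\lfloor i/\gamma\rfloor\pmod B$. On such a word, the path from the table state $0$ avoids $\omega$ exactly when
$$y_i\equiv-\varphi\bigl(\lfloor i/\gamma\rfloor\bmod B,\ g_{i\bmod\gamma}\bigr)\pmod B\qquad\text{for all }i .$$

Every filling therefore has a key, obtained by taking $m=\gamma B$. Moreover, the first $\gamma B$ rounds of a key determine every value of $\varphi$. No word is a key for two fillings.

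Apply the Lemma, noting that $|\Gamma|=(d-1)\ell-1$, and let $S$ be adequate for $P^-$. By part (2), $h(S)>n$, so each $H_\varphi$ fails on some trace of $S$. By part (1), at most one $H_\varphi$ fails on any given trace. Hence
$$|S|\ge B^{\gamma B}.$$

It remains to choose $k$. Since $|A|=B+O(\gamma k^2)$, the size of $P$ is $(\ell+1)B+O(\ell^2k^2)$. Take the largest $k$ for which this size is at most $p$. Then $k=O(p^{1/3})$ and
$$(\ell+1)B=p-O(p^{2/3}\log^2p).$$
It follows that $\gamma B=(d-1)p-O(p/\log p)$ and $\log B=\log p-O(\log\log p)$. Multiplying these estimates gives the theorem. ∎

In the second frame, a key must run a counter through all its values.

**Theorem 4.** *For each fixed $d\ge2$ and all sufficiently large $p$, there is a complete program $P$ of size at most $p$, with every instance reachable from the start, such that every adequate set for $P^-$ contains a trace of length at least*
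$$2^{p-O(p\log\log p/\log p)}.$$

Let $k=\lfloor(\log p)/4\rfloor$ and $X=\{0,\dots,2k-1\}$. List the $k$-element subsets of $X$ as $D_0,\dots,D_{\beta-1},E$, where
$$\beta=\binom{2k}{k}-1,\qquad D_0=\{0,\dots,k-1\},\qquad E=X\setminus D_0 .$$
The $D_j$ will serve as digits and $E$ as an end marker.

For an integer $m\ge2$, the frame has *cells* $[i,x]$ with $i\in\mathbb Z_m$ and $x\in X$. The cells with $i\ne0$ are passive, with $\operatorname{next}[i,x]=[i+1,x]$. The active states are the *head cells* $[0,x]$, three control states *init*, *carry*, *copy*, and the states $\omega,o$.

Every letter of $\Gamma$ fixes $o$, and unlisted moves of active states lead to $\omega$. The letters are as follows.

- $\rho$ takes $[0,x]$ to $[1,x]$, every control state to *init*, and $\omega$ to $o$.
- *clear* takes $[0,x]$ to $[1,x\bmod k]$ and fixes *init*.
- *mark* takes $[0,x]$ to $[1,k+(x\bmod k)]$ and takes *init* to *carry*.
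- $f$ takes *carry* to $o$, and takes $[0,x]$ to $o$ for $x\in E$.
- Each letter $(Y\to Y')$ in Figure 2 maps the cells $[0,x]$ with $x\in Y$ bijectively onto the cells $[1,x]$ with $x\in Y'$. It also makes the control move shown.

| letter | control move |
|---|---|
| $(D_j\to D_{j+1})$, $0\le j<\beta-1$ | *carry* to *copy* |
| $(D_{\beta-1}\to D_0)$ | *carry* to *carry* |
| $(D_j\to D_j)$, $0\le j<\beta$ | *copy* to *copy* |
| $(E\to E)$ | *copy* to *carry* |

FIGURE 2. The counting letters.

This is a line frame with $2\beta+5$ letters. For (F2), the letter $\rho$ has the targets *init* and $o$, and every other letter has the targets $\omega$ and $o$.

Follow the image of $V$ under $\rho wf$. Regard the occupied cells as a queue of $m$ subsets of $X$, with the head cells at the front. Each letter removes the front set and appends its image. After $\rho$, every set is $X$ and the control is at *init*.

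To avoid $\omega$, the word must continue with some number of *clear* letters and one *mark*, and it can use neither again. At that point the queue holds $m-1$ sets, each equal to $X$ or $D_0$, followed by $E$.

Every set in the queue has at least $k$ elements. Thus $(Y\to Y')$ avoids $\omega$ only when the front set is $Y$, and $f$ does so only when the front set is $E$. In particular, a remaining set $X$ could never be removed. A key must therefore produce the queue $D_0,\dots,D_0,E$, and $m-1$ uses of *clear* before *mark* achieve this.

From then on, the control state and the front set permit exactly one letter. Each pass of $m$ letters adds one to an $(m-1)$-digit number in base $\beta$, least significant digit first. The letter $f$ becomes possible exactly when a carry reaches $E$, which happens in pass number $\beta^{m-1}$. So a key exists, and every key has length at least $\beta^{m-1}$.

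Apply the Lemma with $\ell=2\beta+6$. An adequate set must contain a trace on which the single program $H_\varphi$ fails, and that trace has length at least $\beta^{m-1}$.

The size of $P$ is $2k(m-1)+O(k4^k)$. Taking $m$ as large as possible gives $2k(m-1)=p-O(\sqrt p\log p)$. Since $\log\beta=2k-O(\log k)$, the stated bound follows. ∎

**Corollary.** *In the worst case over incomplete programs of size at most $p$, the least number of traces in a decisive set is $p^{(d-1+o(1))p}$. The worst-case value of the least possible maximum trace length is $2^{(1+o(1))p}$. Both lower bounds also hold for the traces after which any convergent synthesizer has settled.*

The upper bounds come from Theorem 1. The lower bounds follow from Theorems 2, 3 and 4, since every decisive set is adequate. ∎

These bounds should be compared with those for traces that begin at a known state. The test sets of Vasilevskii and Chow [2, 3] consist of $O(dp^2)$ words of length at most $2p$. They separate a reduced complete $p$-state machine from every inequivalent machine of no greater size. Polynomial samples of this kind also suffice for inference [8, 9]. For a reduced, complete, strongly connected machine, one sequence of polynomial length suffices even without a reset [10]. Our programs are not strongly connected.

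The earlier superpolynomial bounds known to us use different assumptions. They let an adversary choose the examples [11], use nondeterministic representations [12], or admit competitors larger than the target [2, 13]. In Theorem 3 the user chooses the examples, all transitions are deterministic, and the competitors are smaller than every correct program. The final counting step, in which each example removes only one competitor, is the usual one in the theory of teaching [14].

The closest work on the model itself is that of Cai and Frongillo [15]. They prove that inclusion and minimization are PSPACE-complete for deterministic labelled graphs in which a path may begin anywhere. Those results concern computation time, whereas ours are unconditional bounds on data.

The counter in Theorem 4 borrows from work on transformation semigroups. Letters that step through $k$-element subsets, and the initial folding of $2k$ states onto $k$, follow Panteleev's construction [16] as presented by Ryzhikov [17]. Ryzhikov also uses counters, and constrains words by auxiliary automata as both our frames do. The Lemma turns such a long word into a bound against every sufficiently small program.

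## 7. DISCUSSION

Each program of Section 6 can be identified from polynomially many short traces if they begin at its unique start instance. Withholding that one instance raises the number of examples, or their length, to nearly the bound given by exhaustive elimination. No general improvement of the convergence theorem can change either leading exponent.

The results have three limits. The bounds on number and on length are attained by different programs. We have not shown that the body in Theorem 3 is itself a shortest program for its traces, only that it is within $O(\log p)$ instances of one. Finally, Theorem 2 uses the exact minimality promised in [1], so it does not cover a synthesizer that may converge to a somewhat longer program. We leave open whether allowing a constant factor in program size always permits a polynomial number of well-chosen partial traces.
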